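\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[numbers,sort]{natbib}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\te}{\mathrm{test}}
\newcommand{\wt}{\widetilde}
\newcommand{\eqd}{\overset{\mathrm{d}}{=}}
\DeclareMathOperator{\rank}{rank}
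\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Der}{Der}

\title{Extrapolation from Additive Latent Shifts Without Gaussianity:\\ Mixtures and Polynomial Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study perturbations that translate a $d$-dimensional latent state, which is observed through an unknown nonlinear decoder. Von K\"ugelgen et al.\ showed that the representation is identifiable, and that unseen combinations of perturbations can be predicted, if the latent state is Gaussian and the training shifts span the latent space. They hypothesized that other exponential families would also work. We prove identifiability up to an affine map, together with the same extrapolation guarantee, for \emph{every} finite Gaussian mixture, for every polynomial exponential family density with nonsingular leading form, and for all finite mixtures of such densities. The condition on the shifts is unchanged, so $d+1$ environments suffice, whatever the number of components or the degree. The latent distribution and its dimension are unknown, and the decoder need only be measurable and injective. For such decoders, fewer environments never suffice. We also show that the hypothesis is false without a restriction on the family: for an explicit quartic density on $\RR^3$, both identifiability and extrapolation fail, even if the density and the shifts are known. The proof of identifiability rests on Ax's theorem from functional transcendence.
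\end{abstract}

\section{Introduction}

Only a small fraction of all combinations of perturbations can be tested experimentally, and the others have to be predicted. A popular approach looks for a representation in which each perturbation is a translation, so that combining perturbations means adding vectors. For this to be justified, all such representations that fit the training data must make the same predictions.

Von K\"ugelgen et al.~\cite{vK} prove a guarantee of this kind. They assume a Gaussian basal state of known dimension $d$, a decoder that is a $C^2$-diffeomorphism onto its image, and training shifts that span $\RR^d$. They leave open whether Gaussianity is needed, and hypothesize that their results extend to other exponential families.

\textbf{Motivating example.}
A population of cells may consist of several subpopulations, each with its own mean and covariance. A natural basal state is then a Gaussian mixture. Suppose that we observe control cells and single knockouts, and wish to predict a double knockout. For a Gaussian basal state, the corresponding densities satisfy $p_{12}\propto p_1p_2/p_0$, and the log-likelihood ratios between environments are affine functions of the latent state. For a mixture, both properties are generally lost. The likelihood ratios depend nonlinearly on the latent state and on arbitrarily many unknown parameters, and they need not even separate points.

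\textbf{Overview and main contributions.}
After stating the task (\S\ref{sec:setting}) and the model (\S\ref{sec:model}), we show that the diversity condition of~\cite{vK} identifies the latent dimension, the latent distribution, the decoder and the shifts for a class of basal states that is dense among all densities (Thm.~\ref{thm:id}). The class contains all finite Gaussian mixtures, with no exceptional parameters. It also contains the members of each polynomial exponential family whose top-degree coefficients avoid an explicit algebraic hypersurface. The theorem of~\cite{vK} is a special case (Cor.~\ref{cor:id}). It follows that the predictable perturbations are exactly those in the affine span of the training labels (Thm.~\ref{thm:extra}). We then give a quartic exponential family density for which both conclusions fail (Thm.~\ref{thm:counter}), and show that the number of environments cannot be reduced (Prop.~\ref{prop:sharp}).

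\textbf{Notation.}
Let $[n]=\{1,\dots,n\}$ and $[n]_0=\{0,\dots,n\}$. The Jacobian matrix of $g$ is $Dg$, and $\eqd$ is equality in distribution. Null sets and ``a.e.''\ refer to Lebesgue measure, and ``analytic'' means real-analytic. The \emph{leading form} of a nonzero polynomial is its homogeneous part of highest degree.

\section{Problem setting: Predicting unseen perturbation distributions}
\label{sec:setting}

\textbf{Data.}
We work in the setting of~\cite{vK}. Each environment $e\in[M]_0$ has a known label $a_e\in\RR^K$, which records the doses of $K$ elementary perturbations. We are given the distribution of an observation $X_e\in\RR^{d_X}$ in each environment, without any pairing across environments. Let $A\in\RR^{K\times M}$ have columns $a_e-a_0$ for $e\in[M]$.

\textbf{Task.}
We ask for which labels $a_\te\in\RR^K$ these $M+1$ distributions determine the distribution of the observation under $a_\te$.

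\section{Model: Additive shifts of a non-Gaussian basal state}
\label{sec:model}

A model $(f,W,\PP)$ of latent dimension $d\geq1$ consists of a decoder $f:\RR^d\to\RR^{d_X}$, a perturbation matrix $W\in\RR^{d\times K}$ and a base distribution $\PP$ on $\RR^d$. Under the label $a$, it generates
\begin{equation}
X=f(Z+Wa),\qquad Z\sim\PP .
\end{equation}
To describe the base distributions, call a function an \emph{exponential polynomial} if it is a finite sum
\begin{equation}
\label{eq:exppoly}
\sum_{i} R_i(z)\,\ee^{-P_i(z)}
\end{equation}
with real polynomials $R_i$ and $P_i$. The sum is \emph{reduced} if no $R_i$ is zero and no difference $P_i-P_j$ with $i\neq j$ is constant. Every such sum can be reduced by collecting terms. A form $F$ is \emph{nonsingular} if $\nabla F$ has no zero in $\CC^d\setminus\{0\}$, that is, if its discriminant is nonzero.

\begin{definition}[Regular density]
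A probability density on $\RR^d$ is \emph{regular} if it is a reduced sum~\eqref{eq:exppoly} in which the leading form of each $P_i$ has degree at least two, is positive on $\RR^d\setminus\{0\}$, and is nonsingular.
\end{definition}

\begin{example}[Gaussian mixtures]
Positive definite quadratic forms are nonsingular. Thus every finite mixture of nondegenerate Gaussians is regular, including mixtures with tied weights, means or covariances. These mixtures are $L^1$-dense among all probability densities. Densities that are a polynomial times a Gaussian are also regular.
\end{example}

\begin{example}[Polynomial exponential families]
Let $\ee^{-P}$ be a density, where $P$ is a polynomial with leading form $F$. Integrability forces $F\geq0$, so every real zero of $F$ is a critical point. Hence $\ee^{-P}$ is regular as soon as $F$ is nonsingular. This is automatic for $d=1$. It also holds for $P(z)=\sum_j z_j^{2k}$ plus arbitrary terms of lower degree, which allows dependent coordinates and several modes. Finite mixtures of these densities are regular, even if their degrees differ.
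\end{example}

We require regularity of only one of the two models being compared. The other may come from a larger class.

\begin{definition}[Exp-algebraic density]
A probability density $q$ is \emph{exp-algebraic} if it is analytic on the whole latent space and satisfies an equation $\sum_{k=0}^nE_k\,q^k=0$ whose coefficients $E_k$ are exponential polynomials, not all zero.
\end{definition}

This class contains all densities of the form~\eqref{eq:exppoly}, products of logistic densities, and multivariate Student densities with rational degrees of freedom. It is closed under finite mixtures. Both classes are closed under invertible affine changes of variables.

\section{Theoretical results}
\label{sec:theory}

The proofs are collected in Appx.~\ref{app:proofs}.

\subsection{Identifiability}

\begin{theorem}[Identifiability up to affine transformation]
\label{thm:id}
Let $(f,W,\PP)$ and $(\wt f,\wt W,\wt\PP)$ be models of latent dimensions $d$ and $\wt d$ such that, for $Z\sim\PP$ and $\wt Z\sim\wt\PP$,
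\begin{equation}
\label{eq:same}
\forall e\in[M]_0:\qquad f(Z+Wa_e)\eqd\wt f(\wt Z+\wt Wa_e).
\end{equation}
Suppose that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \textbf{[injectivity]} $f$ and $\wt f$ are Borel measurable and injective;
\item \textbf{[base distributions]} $\PP$ has a regular density and $\wt\PP$ has an exp-algebraic density;
\item \textbf{[sufficient diversity]} $\rank(WA)=d$.
\end{enumerate}
Then $\wt d=d$, and there is an invertible affine map $T(z)=Bz+b$ such that
\begin{equation}
\label{eq:id}
f=\wt f\circ T\ \text{ a.e.},\qquad \wt WA=BWA,\qquad T(Z+Wa_0)\eqd\wt Z+\wt Wa_0 .
\end{equation}
If both decoders are continuous, then $f=\wt f\circ T$ everywhere. If both densities are regular, then (iii) may be replaced by $\rank(\wt WA)=\wt d$.
\end{theorem}

\begin{corollary}
\label{cor:id}
In the situation of Thm.~\ref{thm:id}:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
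\item If $\rank(A)=K$, then $\wt W=BW$.
\item If $Z+Wa_0$ and $\wt Z+\wt Wa_0$ are Gaussian mixtures, each written with distinct components and positive weights, then $T$ induces a weight-preserving bijection between their components.
\item If $Z+Wa_0$ and $\wt Z+\wt Wa_0$ are standard Gaussian, then $B$ is orthogonal and $b=0$.
\end{enumerate}
\end{corollary}

Part (c), restricted to $C^2$-diffeomorphisms and $\wt d=d$, is Thm.~4.1 of~\cite{vK}.

\begin{remark}[Number of environments]
Condition (iii) can be met with $M=d$. No additional environments are needed to learn the base distribution, although it has an unknown and unbounded number of parameters. The shifts need not be generic in any sense beyond (iii).
\end{remark}

\begin{remark}[Idea of the proof]
The likelihood ratios between environments form local coordinates, and the density of the data in these coordinates is the same in both models. This gives $d+1$ equations between the two latent variables $z$ and $y$. They are algebraic in $z$, $y$ and finitely many exponentials. Let $P$ be the exponent of a component that dominates in some direction. If one of its training translates were not a polynomial in $y$, Ax's theorem would provide a first-order reweighting of the components that one vector field undoes in $d+1$ environments at once. The behavior of the tails excludes this. Nonsingularity then shows that $z$ itself is a polynomial in $y$, and a growth estimate shows that this polynomial has degree one.
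\end{remark}

\begin{remark}[Observation noise]
Suppose that both models add independent noise with the same distribution to the decoder output, and that its characteristic function is nonzero a.e. Cancelling this characteristic function, as in~\cite{iVAE}, gives~\eqref{eq:same}. Thm.~\ref{thm:id} therefore also covers this case.
\end{remark}

\subsection{From identifiability to extrapolation}

Given Thm.~\ref{thm:id}, extrapolation follows by the linear-algebra argument used in~\cite{vK}.

\begin{theorem}[Extrapolation to the affine span]
\label{thm:extra}
Under the assumptions of Thm.~\ref{thm:id}, every label with $a_\te-a_0\in\mathrm{span}\{a_e-a_0:e\in[M]\}$ satisfies
\begin{equation}
\label{eq:extra}
f(Z+Wa_\te)\eqd\wt f(\wt Z+\wt Wa_\te).
\end{equation}
For any other label, there is a second model that satisfies the assumptions and violates~\eqref{eq:extra}.
\end{theorem}

In particular, if $\rank(W)=d$, then the control and the $K$ single perturbations determine the distribution under every combination and every dose.

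\subsection{Limits of identifiability and extrapolation}

The condition on leading forms cannot be dropped, even for smooth decoders and a single component.

\begin{theorem}[Failure for a quartic exponential family]
\label{thm:counter}
Let $d=K=M=3$, let $a_0=0$, and let $a_1,a_2,a_3$ be the standard basis vectors. There are a distribution $\PP$ with density $\ee^{-P}$, where $P$ is a quartic polynomial, an invertible matrix $W$, and a non-affine $C^\infty$-diffeomorphism $\Phi$ of $\RR^3$ with the following property. The models $(\mathrm{id},W,\PP)$ and $(\Phi,W,\PP)$ satisfy~\eqref{eq:same}, but they induce different distributions for the double perturbation $a_\te=a_1+a_2$.
\end{theorem}

The example extends to every $d>3$ by appending independent Gaussian coordinates, each with its own single perturbation. Our last result shows that $d+1$ environments are necessary, and that with this number the second base distribution must be restricted in some way.

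\begin{proposition}[Sharpness]
\label{prop:sharp}
Let $(f,W,\PP)$ be any model with a Borel injective decoder and a regular density. In each of the following cases there is a model $(\wt f,W,\wt\PP)$ with Borel injective $\wt f$ that satisfies~\eqref{eq:same}, and for which $\wt f^{-1}\circ f$ is not a.e.\ equal to an affine map.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $M<d$. Here one can take $\wt\PP=\PP$.
\item $M=d=\rank(WA)$. Here one can take $\wt\PP$ to have an analytic density.
\end{enumerate}
\end{proposition}

\section{Related work}

\textbf{Latent shifts and extrapolation.}
The closest work is~\cite{vK}, from which we take the model, the diversity condition and the form of the extrapolation guarantee. Saengkyongam et al.~\cite{rep4ex} obtain affine identifiability for analytic base densities with nonvanishing characteristic function. Their labels must fill an open set, whereas $d+1$ labels suffice here. Yi et al.~\cite{cmm} describe equivalent conditional models through latent transitions that preserve log-density ratios and one reference density. They recover the Gaussian guarantees of~\cite{vK}, and leave the classification of these transitions to model-specific arguments. Thm.~\ref{thm:id} provides this classification for non-Gaussian shift families.

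\textbf{Exponential families and mixture priors.}
Comparing environments through likelihood ratios, which is our first step, is a standard device in nonlinear ICA~\cite{tcl,iVAE}. See~\cite{xi,cmm} for treatments with measurable decoders. In~\cite{iVAE}, a $k$-dimensional sufficient statistic is identified from $k+1$ environments. Our count depends only on the latent dimension, and the shifted densities need not lie in an exponential family of any prescribed dimension. Kivva et al.~\cite{kivva} identify Gaussian mixture priors from a single distribution when the decoder is piecewise affine; see also Wu~\cite{wu}. We use several environments, but assume no functional form for the decoder.

\textbf{Tools.}
The transcendence result that we use is due to Ax~\cite{ax}. So is the idea of measuring how far a derivation is from obeying the chain rule for the exponential; see also Kirby~\cite{kirby}. Prop.~\ref{prop:sharp}(b) is an instance of the observation of Ahuja et al.~\cite{ahuja} that maps commuting with the latent mechanisms cannot be detected.

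\section{Discussion, limitations, and future work}

\textbf{Singular leading forms.}
For polynomial exponential families, the hypothesis of~\cite{vK} holds whenever the leading form has nonzero discriminant, and it fails at some points where the discriminant vanishes. In our counterexample, the leading form has a nontrivial real zero. We do not settle the intermediate case of leading forms that are positive on $\RR^d\setminus\{0\}$ but singular over $\CC$, such as $\|z\|^4$ for $d\geq2$.

\textbf{Estimation.}
Our guarantees concern exact population distributions and give no convergence rates. In particular, the density of regular distributions in $L^1$ does not extend them to arbitrary base distributions, as Thm.~\ref{thm:counter} shows. They support fitting a flexible mixture prior in place of a Gaussian one. They do not cover methods that leave the prior entirely free, or general stochastic decoders.

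\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Conventions and cited results}

In the setting of Thm.~\ref{thm:id}, let $p$ be the regular density of $Z+Wa_0$, written in the reduced form~\eqref{eq:exppoly}. Let $q$ be the exp-algebraic density of $\wt Z+\wt Wa_0$. Put
\[
c_e=W(a_e-a_0),\qquad \wt c_e=\wt W(a_e-a_0),\qquad p_e=p(\cdot-c_e),\qquad q_e=q(\cdot-\wt c_e).
\]
Thus $p_e=\sum_ip_{ie}$, where $p_{ie}(z)=R_i(z-c_e)\,\ee^{-P_i(z-c_e)}$. By (iii), we can number the environments so that $C=(c_1,\dots,c_d)$ is invertible. Wherever the densities are positive, define
\[
L=\big(\log(p_e/p_0)\big)_{e\in[d]},\qquad \wt L=\big(\log(q_e/q_0)\big)_{e\in[d]},\qquad G=DL,\qquad \wt G=D\wt L .
\]
The entries of $G$ are ratios of exponential polynomials. We use three standard facts.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item An analytic function on a connected open set that vanishes on a set of positive measure vanishes identically. In particular, all $p_e$ and $q_e$ are positive a.e.
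\item A nonempty reduced sum~\eqref{eq:exppoly} is not the zero function. Indeed, one term dominates along any ray on which the leading forms of all $R_i$ and all $P_i-P_j$, $i\neq j$, are nonzero. Hence two reduced sums for the same function have the same terms up to order, and their exponents agree up to order and additive constants.
\item An injective Borel map between Euclidean spaces sends Borel sets to Borel sets, and so has a Borel inverse on its image (Lusin--Souslin; \cite[\S15.A]{kechris}).
\end{enumerate}
We also use the following theorem.

\begin{theorem}[{Ax~\cite[Thm.~3]{ax}}]
\label{thm:ax}
Let $\cF$ be a field of characteristic zero with derivations $\partial_1,\dots,\partial_d$ whose common kernel is $k$. Let $w_1,\dots,w_n,u_1,\dots,u_n\in\cF\setminus\{0\}$ satisfy $\partial_ju_l=u_l\,\partial_jw_l$ for all $j,l$. If $w_1,\dots,w_n$ are linearly independent over $\QQ$ modulo $k$, then the transcendence degree of $k(w_1,\dots,w_n,u_1,\dots,u_n)$ over $k$ is at least $n+\rank(\partial_jw_l)_{j,l}$.
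\end{theorem}

\subsection{Proof that the translates of an exponent determine the latent state}

\begin{lemma}
\label{lem:generate}
Let $P\in\RR[z]$ have a nonsingular leading form $F$ of degree $m\geq2$, and put $x_e=P(z-c_e)$ for $e\in[d]_0$. Then $\det\nabla^2F\not\equiv0$, the ring $\RR[z]$ is integral over $\RR[x_0,\dots,x_d]$, and $\RR(z)=\RR(x_0,\dots,x_d)$.
\end{lemma}

\begin{proof}
Define the polynomial map $\xi=C^{-\top}(x_0-x_e)_{e\in[d]}$. It equals $\nabla F$ plus terms of degree less than $m-1$. Put $N=(m-1)^d$.

The only common complex zero of the forms $\partial_jF$ is the origin. By B\'ezout's theorem, the quotient $\RR[z]/(\partial_1F,\dots,\partial_dF)$ therefore has dimension $N$. Choose forms $\beta_1,\dots,\beta_N$ that represent a basis. The leading form of any polynomial $u$ can be written as $\sum_k\lambda_k\beta_k+\sum_jg_j\partial_jF$ with $\lambda_k\in\RR$, where all nonzero summands are homogeneous of degree $\deg u$. The polynomials $g_j$ and $u-\sum_k\lambda_k\beta_k-\sum_jg_j\xi_j$ have smaller degree than $u$. By induction, the $\beta_k$ generate $\RR[z]$ as an $\RR[\xi]$-module. This proves integrality, and gives $[\RR(z):\RR(\xi)]\leq N$.

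Let $\eta_0\in\CC^d$ be a regular value of $\nabla F:\CC^d\to\CC^d$. The system $\nabla F=\eta_0$ has no solutions at infinity, so it has exactly $N$ solutions, all simple. In particular, $\det\nabla^2F\not\equiv0$. For $\eta$ near $\eta_0$, the solutions of $\nabla F=\eta$ are distinct holomorphic functions $\zeta_1(\eta),\dots,\zeta_N(\eta)$. Euler's identity reads
\begin{equation}
\label{eq:euler}
\nabla^2F(\zeta)\,\zeta=(m-1)\nabla F(\zeta).
\end{equation}
As in Legendre duality, it gives $\nabla_\eta[F(\zeta_k(\eta))]=\zeta_k(\eta)/(m-1)$. So no two of the functions $F(\zeta_k(\eta))$ coincide. After moving $\eta_0$ slightly, their $N$ values at $\eta_0$ are distinct.

The maps $\varepsilon^{m-1}\xi(\zeta/\varepsilon)$ and $\varepsilon^mP(\zeta/\varepsilon)$ are polynomial in $(\varepsilon,\zeta)$, and at $\varepsilon=0$ they equal $\nabla F$ and $F$. Apply the implicit function theorem at each $\zeta_k(\eta_0)$, and fix a small $\varepsilon>0$. For all $\eta$ near $\eta_0$, the equation $\xi(z)=\varepsilon^{1-m}\eta$ then has $N$ complex solutions at which $x_0=P(z)$ takes distinct values.

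Consequently, an identity $\sum_{k<N}\gamma_k(\xi)x_0^k=0$ with polynomials $\gamma_k$ forces every $\gamma_k$ to vanish on an open subset of $\CC^d$, and hence to be zero. So $x_0$ has degree at least $N$ over $\RR(\xi)$, and $\RR(\xi,x_0)=\RR(z)$.
\end{proof}

\subsection{Proof that a dominant component cannot be reweighted}

\begin{lemma}
\label{lem:rigid}
We have $\det G\not\equiv0$. Moreover, there is an index $i_*$ with the following property. If real numbers $t_{ie}$ and a vector field $v$, whose entries are ratios of exponential polynomials, satisfy
\begin{equation}
\label{eq:infinitesimal}
\forall e\in[d]_0:\qquad \sum_it_{ie}\,p_{ie}+\dv(p_ev)=0,
\end{equation}
then $t_{i_*e}=0$ for all $e\in[d]_0$.
\end{lemma}

\begin{proof}
Let $F_i$ be the leading form of $P_i$. By Lemma~\ref{lem:generate}, no $\det\nabla^2F_i$ is identically zero. Choose an open ball $V\subset\RR^d\setminus\{0\}$ on which these determinants, and the leading forms of all $R_i$ and all $P_i-P_j$ with $i\ne j$, have no zeros.

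For $\zeta\in V$, the polynomials $s\mapsto P_i(s\zeta)$ are strictly ordered for large $s$, and the order does not depend on $\zeta$. Let $i_*$ index the smallest. Write $P,R,F$ for $P_{i_*},R_{i_*},F_{i_*}$, and put $m=\deg F$ and $H=\nabla^2F(\zeta)$.

All estimates below are at $z=s\zeta$, with $\zeta\in V$ fixed and $s\to\infty$. Call a function \emph{negligible} if it and each of its partial derivatives decay exponentially in $s$. Translation preserves leading forms. Thus, for $i\neq i_*$, the difference $(P_i-P)(s\zeta-c_e)$ tends to $+\infty$ at least linearly, and $p_{ie}/p_{i_*e}$ is negligible. Hence
\[
\log p_e(z)=-P(z-c_e)+\log|R(z-c_e)|+\text{negligible}.
\]
The derivatives of order $k\geq1$ of the logarithmic term on the right are $O(s^{-k})$. Since $m\geq2$, we get
\[
\nabla\log p_0=-s^{m-1}\big(\nabla F(\zeta)+O(s^{-1})\big),\qquad
G=s^{m-2}\big(C^\top H+O(s^{-1})\big),\qquad \partial_jG=O(s^{m-3}).
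\]
So $G$ is invertible for large $s$, which proves the first claim. Also $G^{-1}=O(s^{2-m})$ and $\partial_j(G^{-1})=O(s^{1-m})$.

Now assume~\eqref{eq:infinitesimal}. Put $\tau_e=\sum_it_{ie}p_{ie}/p_e$, so that $\tau_e-t_{i_*e}$ is negligible. Dividing~\eqref{eq:infinitesimal} by $p_e$ gives
\begin{equation}
\label{eq:divided}
\tau_e+\dv v+v^\top\nabla\log p_e=0 .
\end{equation}
Subtracting the equation for $e=0$ yields $v=G^{-1}(\tau_0-\tau_e)_{e\in[d]}$. In particular, $v$ extends analytically to a neighborhood of $s\zeta$ for large $s$. With $\sigma=(t_{i_*0}-t_{i_*e})_{e\in[d]}$, we have
\[
v=s^{2-m}\big(H^{-1}C^{-\top}\sigma+O(s^{-1})\big),\qquad \dv v=O(s^{1-m}).
\]
Insert this into~\eqref{eq:divided} for $e=0$ and use~\eqref{eq:euler}. The result is
\[
0=-\frac{s}{m-1}\,\zeta^\top C^{-\top}\sigma+O(1).
\]
Thus $\zeta^\top C^{-\top}\sigma=0$ for all $\zeta\in V$, so $\sigma=0$. Then $v$ and $\dv v$ decay exponentially, and~\eqref{eq:divided} gives $t_{i_*0}=\lim_{s\to\infty}\tau_0=0$. Since $\sigma=0$, all $t_{i_*e}$ vanish.
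\end{proof}

\subsection{Proof that local equivalences are affine}

In this subsection we assume $\wt d=d$. A \emph{local equivalence} is an analytic diffeomorphism $\varphi$ from a nonempty connected open set $U\subset\RR^d$ onto an open subset of $\RR^d$ such that
\begin{equation}
\label{eq:local}
\forall e\in[M]_0:\qquad p_e=(q_e\circ\varphi)\,|\det D\varphi|\quad\text{on }U .
\end{equation}

\begin{lemma}
\label{lem:transcendence}
Let $y=\varphi(z)$ be a local equivalence. For each $e\in[d]_0$, the function $P_{i_*}(z-c_e)$ on $U$ is a polynomial in $y$.
\end{lemma}

\begin{proof}
Let $\cF$ be the fraction field of the ring of analytic functions on $U$. The derivations $\partial_j=\partial/\partial z_j$ of $\cF$ have common kernel $\RR$. Since $y$ is another system of coordinates on $U$, the derivations $\partial/\partial y_j$ also act on $\cF$.

\emph{Step 1: Two fields and their common elements.}
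Let $\cW_p$ consist of the coordinates $z_j$ and the exponents $-P_i(z-c_e)$, for all $i$ and all $e\in[d]_0$. Each of $q_0,\dots,q_d$ satisfies a nontrivial polynomial equation whose coefficients are exponential polynomials. Let $\cW_q\subset\RR[y]$ be the finite set of exponents in these coefficients. Put $\cW=\cW_p\cup\cW_q$, define the subfields
\[
\cK_p=\RR\big(z,(\ee^w)_{w\in\cW_p}\big),\qquad
\cK_q=\RR\big(y,(\ee^w)_{w\in\cW_q},q_0(y),\dots,q_d(y)\big)
\]
of $\cF$, and let $\cK$ be the field that they generate. The field $\cK_p$ is stable under each $\partial_j$. The field $\cK_q$ is algebraic over $\RR(y,(\ee^w)_{w\in\cW_q})$, so it is stable under each $\partial/\partial y_j$.

By~\eqref{eq:local}, we have $L=\wt L\circ\varphi$, and thus $G=\wt G(y)D\varphi$. Since $\det G\not\equiv0$ and $\det D\varphi$ has constant sign, the functions
\begin{equation}
\label{eq:invariants}
r_e:=\frac{p_e}{p_0}=\frac{q_e(y)}{q_0(y)}
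\qquad\text{and}\qquad
\rho_e:=\frac{p_e}{\det G}=\pm\frac{q_e(y)}{\det\wt G(y)}
\end{equation}
belong to $\cK_p\cap\cK_q$ for all $e\in[d]_0$. Note that $G_{ej}=\partial_jr_e/r_e$.

\emph{Step 2: Prescribing a derivation.}
Let $\Der$ be the $\cK$-vector space of $\RR$-linear derivations $\cK\to\cK$. As $\cK$ is finitely generated and has characteristic zero, $\dim\Der$ is the transcendence degree of $\cK$ over $\RR$. For $\delta\in\Der$ and $w\in\cW$, put
\[
\omega_w(\delta)=\ee^{-w}\delta(\ee^w)-\delta w .
\]
Choose $w_1,\dots,w_n\in\cW$ whose classes form a basis of the $\QQ$-span of $\cW$ in $\cF/\RR$. Each $w\in\cW$ satisfies $kw=\sum_lk_lw_l+\text{const}$ for some integers $k\neq0$ and $k_l$. Then $(\ee^w)^k$ is a constant multiple of $\prod_l(\ee^{w_l})^{k_l}$, so
\begin{equation}
\label{eq:omega}
k\,\omega_w=\sum_lk_l\,\omega_{w_l}.
\end{equation}
We also record that
\begin{equation}
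\label{eq:kills}
\delta y=0\ \text{ and }\ \omega_w(\delta)=0\text{ for all }w\in\cW_q\quad\Longrightarrow\quad\delta=0\text{ on }\cK_q .
\end{equation}
Indeed, such a $\delta$ vanishes on $\RR[y]$, hence on $\ee^w$ for $w\in\cW_q$, and hence on the algebraic extension $\cK_q$.

We claim that the $\cK$-linear map
\begin{equation}
\label{eq:iso}
\Der\to\cK^{d+n},\qquad\delta\mapsto\big(\delta y,\ \omega_{w_1}(\delta),\dots,\omega_{w_n}(\delta)\big)
\end{equation}
is bijective. Let $\delta$ lie in its kernel. By~\eqref{eq:omega}, $\omega_w(\delta)=0$ for all $w\in\cW$. So $\delta$ vanishes on $\cK_q$ by~\eqref{eq:kills}. On $\cK_p$ it equals $\sum_j(\delta z_j)\partial_j$, because the two derivations agree on the generators. Applying this to $r_e\in\cK_p\cap\cK_q$ gives $G\,\delta z=0$. Thus $\delta z=0$ and $\delta=0$, which proves injectivity.

Since $\cW$ contains the coordinates $z_j$, the matrix $(\partial_jw_l)$ has rank $d$. Thm.~\ref{thm:ax}, with $u_l=\ee^{w_l}$, gives $\dim\Der\geq n+d$. Hence~\eqref{eq:iso} is also surjective.

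\emph{Step 3: From a derivation to a reweighting.}
Suppose that $w_*=-P_{i_*}(z-c_{e_*})\notin\RR[y]$ for some $e_*\in[d]_0$. Choose a $\QQ$-linear map $t:\cF\to\QQ$ that vanishes on $\RR[y]$ and has $t(w_*)=1$. By Step 2, there is $\delta\in\Der$ with $\delta y=0$ and $\omega_{w_l}(\delta)=t(w_l)$ for all $l$. By~\eqref{eq:omega}, $\omega_w(\delta)=t(w)$ for all $w\in\cW$. By~\eqref{eq:kills}, $\delta$ vanishes on $\cK_q$. In particular, $\delta r_e=\delta\rho_e=0$.

Put $v=\delta z$, and define $\theta=\delta-\sum_jv_j\partial_j$ on $\cK_p$. This derivation satisfies
\[
\theta z=0,\qquad\theta(\ee^w)=t(w)\,\ee^w\quad(w\in\cW_p).
\]
So $\theta$ maps $\cK_p$ to itself, and it commutes with each $\partial_j$, as one checks on the generators. From $0=\delta r_e=\theta r_e+r_e(Gv)_e$ for $e\in[d]$, we see that $v\in\cK_p^d$. Therefore, for $u\in\cK_p$,
\[
\delta(\partial_ju)=\partial_j(\delta u)-\sum_k(\partial_jv_k)\,\partial_ku .
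\]
Taking $u=r_e$ gives $\delta G=-G\,Dv$. By Jacobi's formula, $\delta(\det G)=-(\det G)\dv v$. The equation $\delta\rho_e=0$ now becomes
\[
0=\delta p_e+p_e\dv v=\theta p_e+\dv(p_ev)=\sum_it_{ie}\,p_{ie}+\dv(p_ev),
\]
where $t_{ie}=t\big(-P_i(z-c_e)\big)$. This is an identity between ratios of exponential polynomials in $z$, so it extends from $U$ to $\RR^d$ by (F1). Lemma~\ref{lem:rigid} gives $t_{i_*e_*}=0$, which contradicts $t(w_*)=1$.
\end{proof}

\begin{proposition}
\label{prop:local}
Every local equivalence is the restriction of an invertible affine map $T(z)=Bz+b$ that satisfies
\begin{equation}
\label{eq:T}
Bc_e=\wt c_e\ \text{ for all }e\in[M],\qquad p=(q\circ T)\,|\det B|\ \text{ on }\RR^d .
\end{equation}
At most one affine map satisfies~\eqref{eq:T}.
\end{proposition}

\begin{proof}
Let $y=\varphi(z)$ be a local equivalence. By Lemmas~\ref{lem:generate} and~\ref{lem:transcendence}, each $z_j$ lies in $\RR(y)$ and is integral over $\RR[y]$. The $y_j$ are algebraically independent because $\varphi(U)$ is open, so $\RR[y]$ is integrally closed. Hence $z=g(y)$ for a polynomial map $g:\RR^d\to\RR^d$.

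Let $J=\pm\det Dg$, with the sign that makes it positive on $\varphi(U)$. By~\eqref{eq:local} and (F1),
\begin{equation}
\label{eq:global}
q(y-\wt c_e)=p(g(y)-c_e)\,J(y)\qquad\text{for all }y\in\RR^d,\ e\in[M]_0 .
\end{equation}
Fix $e\in[M]$. Comparing with the case $e=0$ eliminates $q$:
\begin{equation}
\label{eq:noq}
p\big(g(y-\wt c_e)\big)\,J(y-\wt c_e)=p\big(g(y)-c_e\big)\,J(y).
\end{equation}
The image of $g$ contains an open set, so composition with $g$ keeps nonzero polynomials nonzero and nonconstant ones nonconstant. After inserting~\eqref{eq:exppoly}, both sides of~\eqref{eq:noq} are thus reduced sums. By (F2), their exponents agree up to order and constants. Adding them, and writing $\bar P=\sum_iP_i$, we obtain a constant $\kappa$ such that
\begin{equation}
\label{eq:sum}
\bar P\big(g(y-\wt c_e)\big)=\bar P\big(g(y)-c_e\big)+\kappa .
\end{equation}

The leading form of $\bar P$ is positive away from the origin. Let $\bar m$ be its degree, and put $\nu=(\bar P-\min\bar P+1)^{1/\bar m}$. Then $\nu(z)\geq\varepsilon(1+\|z\|)$ for some $\varepsilon>0$, and consequently $\nabla\nu$ is bounded. By~\eqref{eq:sum}, there is a constant $\Lambda$ such that, for all $y$,
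\[
\nu\big(g(y-\wt c_e)\big)\leq\nu\big(g(y)-c_e\big)+|\kappa|^{1/\bar m}\leq\nu(g(y))+\Lambda .
\]
Iterating gives $\varepsilon\|g(y-k\wt c_e)\|\leq\nu(g(y))+k\Lambda$ for all integers $k\geq0$. Hence the polynomial map $s\mapsto g(y-s\wt c_e)$ has degree at most one, and $\|Dg(y)\wt c_e\|\leq\Lambda/\varepsilon$ for all $y$. A bounded polynomial is constant, so $Dg(y)\wt c_e$ equals a fixed vector $b_e$.

It follows that $g(y-\wt c_e)=g(y)-b_e$, and thus $J(y-\wt c_e)=J(y)$. Now~\eqref{eq:noq} gives $p(z-b_e)=p(z-c_e)$ on $U$, and so on $\RR^d$. A probability density has no nonzero period, so $b_e=c_e$.

We have shown that $Dg(y)\wt c_e=c_e$ for all $y$ and $e$. Since $C$ is invertible, so is $\wt C=(\wt c_1,\dots,\wt c_d)$, and $Dg\equiv C\wt C^{-1}$. Therefore $T=g^{-1}$ is affine, extends $\varphi$, and satisfies~\eqref{eq:T} by~\eqref{eq:global}. Finally, the first condition in~\eqref{eq:T} determines $B$. The second then determines $b$, because $q$ has no nonzero period.
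\end{proof}

\subsection{Proof of Thm.~\ref{thm:id}}

\begin{proof}
\emph{Step 1: The transition map.}
By (F3), $h=\wt f^{-1}\circ f$ is a Borel bijection, with Borel inverse, between the Borel sets $\Omega=f^{-1}(\wt f(\RR^{\wt d}))$ and $\wt\Omega=\wt f^{-1}(f(\RR^d))$. By~\eqref{eq:same} and (F1), both sets have null complement, and $h$ pushes the distribution with density $p_e$ to the one with density $q_e$. So $h$ and $h^{-1}$ preserve null sets. Such a bijection also preserves Radon--Nikodym derivatives, whence
\begin{equation}
\label{eq:LL}
L=\wt L\circ h\quad\text{a.e.}
\end{equation}

\emph{Step 2: The dimensions agree.}
By Lemma~\ref{lem:rigid} and (F1), $L$ is a local diffeomorphism on an open set with null complement. On that set its fibers are countable. Moreover, the distribution of $L$ under $p$ is absolutely continuous on $\RR^d$. By~\eqref{eq:LL}, the map $\wt L$ also has countable fibers outside a null set, and its distribution under $q$ is absolutely continuous.

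The minors of $\wt G$ are ratios of analytic functions on $\RR^{\wt d}$. Hence $\wt G$ attains its maximal rank $r\leq\min(d,\wt d)$ on an open set with null complement. If $r<d$, the constant rank theorem shows that $\wt L$ maps this set to a null set, which is impossible. So $r=d$, and in suitable local coordinates $\wt L$ is a projection $\RR^{\wt d}\to\RR^d$. If $\wt d>d$, Fubini's theorem shows that such a projection cannot have countable fibers outside a null set. Thus $\wt d=d$.

\emph{Step 3: Reduction to local equivalences.}
Up to null sets, the two latent spaces are covered by countably many open balls $U_k$ and $\wt U_l$ on which $L$ and $\wt L$, respectively, are analytic diffeomorphisms onto their images. Consider the maps
\[
\varphi=(\wt L|_{\wt U_l})^{-1}\circ L,
\]
each restricted to a connected component $U$ of $U_k\cap L^{-1}(\wt L(\wt U_l))$. There are countably many such pairs $(U,\varphi)$. By~\eqref{eq:LL}, the Borel sets $E=\{z\in U\cap\Omega:h(z)=\varphi(z)\}$ cover $\RR^d$ up to a null set.

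Take a pair for which $E$ has positive measure. Since $h$ is injective, every Borel set $E'\subset E$ satisfies
\[
\int_{E'}p_e=\int_{h(E')}q_e=\int_{\varphi(E')}q_e=\int_{E'}(q_e\circ\varphi)\,|\det D\varphi|\qquad(e\in[M]_0).
\]
So~\eqref{eq:local} holds a.e.\ on $E$, and by (F1) on all of $U$. Thus $\varphi$ is a local equivalence.

\emph{Step 4: Conclusion.}
By Prop.~\ref{prop:local}, all these local equivalences are restrictions of one affine map $T$. Hence $h=T$ a.e., and~\eqref{eq:T} gives the other two statements in~\eqref{eq:id}. Continuous maps that agree a.e.\ agree everywhere. If both densities are regular, then both are exp-algebraic, and the last claim follows by exchanging the models.
\end{proof}

\subsection{Proof of Cor.~\ref{cor:id}}

\begin{proof}
For (a), multiply $\wt WA=BWA$ by a right inverse of $A$. For (b), distinct Gaussian densities are not proportional, so both sides of $p=(q\circ T)|\det B|$ are reduced sums. By (F2) they have the same terms, and integrating a term gives its weight. For (c), the means and covariances in the last part of~\eqref{eq:id} give $b=0$ and $BB^\top=I$.
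\end{proof}

\subsection{Proof of Thm.~\ref{thm:extra}}

\begin{proof}
If $a_\te-a_0=A\alpha$ with $\alpha\in\RR^M$, then~\eqref{eq:id} gives
\[
T(Z+Wa_\te)=T(Z+Wa_0)+BWA\alpha\eqd\wt Z+\wt Wa_0+\wt WA\alpha=\wt Z+\wt Wa_\te .
\]
Apply $\wt f$ to both sides. Since $Z+Wa_\te$ has a density and $f=\wt f\circ T$ a.e., this proves~\eqref{eq:extra}.

For any other label, choose $u\in\RR^K$ with $u^\top A=0$ and $u^\top(a_\te-a_0)=1$, and choose $c\in\RR^d\setminus\{0\}$. Let $\wt f=f$, $\wt W=W+cu^\top$ and $\wt Z=Z-cu^\top a_0$. Then
\[
\wt Z+\wt Wa=Z+Wa+c\,u^\top(a-a_0).
\]
The latent distributions thus agree at all training labels and differ by the translation $c$ at $a_\te$. By (F3), the observed distributions at $a_\te$ differ as well.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:counter}}

\begin{proof}
\emph{The model.}
Let
\[
S(z)=z_1^4-z_1^2z_2^2+z_2^4+2(z_3-z_1z_2)^2-7(z_1^2+z_2^2).
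\]
Integrating first over $z_3$ shows that $\ee^{-S}$ is integrable. Consider the affinely independent points
\[
s_0=(1,1,1),\qquad s_1=(-1,1,-1),\qquad s_2=(1,-1,-1),\qquad s_3=(-1,-1,1).
\]
Let $\PP$ have density proportional to $\ee^{-S(z+s_0)}$, and let $W$ have columns $s_0-s_e$ for $e\in[3]$. Then $W$ is invertible, and the latent density in environment $e$ is $p_e(z)\propto\ee^{-S(z+s_e)}$.

The four points are $(\sigma,\tau,\sigma\tau)$ with $\sigma,\tau\in\{\pm1\}$. Expand $S(z+(\sigma,\tau,\sigma\tau))$ using $\sigma^2=\tau^2=1$. The coefficient of $\sigma\tau$ is $4z_1z_2-4(z_1z_2+z_3)+4z_3=0$, and we obtain
\begin{equation}
\label{eq:expand}
S\big(z+(\sigma,\tau,\sigma\tau)\big)=\bar S(z)+2\sigma\big(\alpha(z)-4\big)+2\tau\beta(z).
\end{equation}
Here $\bar S$ is the average of the four translates, and
\[
\alpha=2z_1^3+z_1z_2^2-6z_1-2z_2z_3+4,\qquad
\beta=2z_2^3+z_1^2z_2-6z_2-2z_1z_3 .
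\]

\emph{A flow that preserves all training distributions.}
We have
\[
z_1\alpha-z_2\beta=2z_1(z_1-1)^2(z_1+2)+2z_2^2(3-z_2^2).
\]
Both summands on the right are nonnegative on the closed ball $\mathcal B$ of radius $1/2$ around $(1,0,0)$. So $\alpha=\beta=0$ on $\mathcal B$ forces $z_1=1$ and $z_2=0$, and then $z_3=0$. Thus the center is the only zero of $\alpha^2+\beta^2$ in $\mathcal B$, and the minimum $\mu$ of this function on $\partial\mathcal B$ is positive. Choose a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[\mu/2,\infty)$. Define
\[
v=\ee^{\bar S}\,\chi(\alpha^2+\beta^2)\,\nabla\alpha\times\nabla\beta\quad\text{on }\mathcal B,\qquad v=0\quad\text{elsewhere}.
\]
This vector field is smooth and compactly supported. By~\eqref{eq:expand}, each $p_ev$ has the form $k_e(\alpha,\beta)\,\nabla\alpha\times\nabla\beta$ on $\mathcal B$ for a smooth function $k_e$. Hence $\dv(p_ev)=0$, and the flow $(\Phi_t)_{t\in\RR}$ of $v$ preserves all four training distributions.

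\emph{The double perturbation.}
Since $W(a_1+a_2)=Wa_3+(0,0,4)$, the latent test density is
\[
p_\te(z)=p_3\big(z-(0,0,4)\big)=p_3(z)\,\ee^{16(\gamma(z)-1)},\qquad\gamma=z_3-(z_1-1)(z_2-1).
\]
Therefore $\dv(p_\te v)=16\,p_\te\,v^\top\nabla\gamma$. The polynomial $(\nabla\alpha\times\nabla\beta)^\top\nabla\gamma$ equals $36$ at the origin, so it does not vanish identically near $(1,0,0)$. Thus $\dv(p_\te v)\not\equiv0$, and some $\Phi=\Phi_t$ does not preserve the test distribution. This $\Phi$ is the identity outside $\mathcal B$ but not everywhere, so it is not affine.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:sharp}}

\begin{proof}
As before, let $p_e$ be the density of $Z+Wa_e$.

(a) On some nonempty open set, all $p_e$ are positive and the map $(p_e/p_0)_{e\in[M]}$ has constant rank less than $d$. By the constant rank theorem, there is a bounded open set $O$ with coordinates $(s,t)\in(0,1)^{d-1}\times(0,1)$ in which these ratios depend only on $s$. Replace $t$ by its conditional distribution function given $s$, computed under $p_0$ conditioned on $O$. Then $t$ is conditionally uniform. Let $\iota$ act as $(s,t)\mapsto(s,1-t)$ on $O$ and as the identity elsewhere. This Borel involution preserves the distribution with density $p_0$ and all the ratios, so it preserves every training distribution. It is not a.e.\ affine. Take $\wt f=f\circ\iota$.

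(b) Choose linear coordinates in which $c_1,\dots,c_d$ are the standard basis vectors, and let
\[
h(z)=z+\frac{\sin(2\pi z_1)}{4\pi}\,c_1 .
\]
This is a non-affine analytic diffeomorphism, and $h(z+c_e)=h(z)+c_e$ for all $e$. Take $\wt f=f\circ h^{-1}$ and $\wt Z=h(Z+Wa_0)-Wa_0$. Then $\wt Z$ has an analytic density, and $\wt f(\wt Z+Wa_e)=f(Z+Wa_e)$ for all $e\in[M]_0$.
\end{proof}

\end{document}
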